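# Asymptotic normality and robustness of minimum dissimilarity estimators in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator of location and scale that minimizes the unregularized Kantorovich (1-Wasserstein) distance between the model and the empirical law in $\mathbf R^d$, $d\ge3$. The error density is assumed to be smooth, positive and rapidly decreasing, with a score having all moments, and to satisfy an isoperimetric inequality. Normal densities qualify. Although the distance itself is of order $n^{-1/d}$, the estimator is asymptotically linear and normal, at rate $\sqrt n$, about a deterministic centre. This centre lies within $o(n^{-1/d})$ of the true parameter, and its location component is exact when the density is even. The influence function is bounded and is obtained from an explicit linear elliptic equation. For the centre of a spherical normal law in $\mathbf R^3$ the efficiency is about 98%.

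*Key words and phrases:* asymptotic laws, influence function, Kantorovich metric, minimum dissimilarity estimator, semi-discrete transport, stochastic homogenization.

## 1. Introduction

Suppose that observations in $\mathbf R^d$ are generated by
$$X_k=\mu+\sigma\varepsilon_k\qquad(k=1,2,\dots),\tag{1}$$
where the $\varepsilon_k$ are independent with a known density $f$ and $\theta=(\mu,\sigma)$ is unknown. A *minimum dissimilarity estimator* (MDE) $\hat\theta_n$ minimizes the Kantorovich distance between the model and the empirical law.

For $d=1$, Bassetti and Regazzini [3] identified the limit law of $\sqrt n(\hat\theta_n-\theta)$ with that of the minimizer of a functional of a Brownian bridge. They also showed that the location estimator has bounded influence. Their arguments rest on the expression of the distance through distribution functions. For $d\ge3$ there is no such expression. Moreover, the empirical law lies at distance of order $n^{-1/d}$ from the true one, far above the precision one hopes to attain. Bernton, Jacob, Gerber and Robert [4, §2.1.3] left the multivariate problem open, including the rate.

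We determine the limit law for $d\ge3$, under the regularity conditions of Section 2. Normalize the true parameter to $\theta_0=(0,1)$. Let $\dot f=(-\nabla f,-\operatorname{div}(xf))$ be the derivative of the model density with respect to $\theta$, and let $u:\mathbf R^d\to\mathbf R^{d+1}$ be the bounded solution, with finite energy and mean zero, of
$$-\operatorname{div}\big(f^{1-1/d}\,\nabla u\big)=\dot f.\tag{2}$$
Our main result, Proposition 6.1, is
$$\hat\theta_n=\theta_n^*+\frac1n\sum_{k=1}^n\mathrm{IF}(X_k)+o_P(n^{-1/2}),\qquad \mathrm{IF}:=\Lambda^{-1}u,\quad\Lambda:=\int u\,\dot f^{\top}dx.\tag{3}$$
Here $\theta_n^*=\theta_0+o(n^{-1/d})$ minimizes the expected distance. If $f$ is even, the location component of $\theta_n^*$ is the true one, so the location estimator is $\sqrt n$-consistent and asymptotically normal without recentring. We do not determine the exact order of $\theta_n^*-\theta_0$ in general, and we do not treat $d=2$.

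Section 2 gives the hypotheses, an interpretation of (2), and the related literature. Section 3 bounds, for every sample, the effect of one observation on the estimating equation. Section 4 controls the size of the transport cells, and Section 5 derives (2). The limit law and robustness are proved in Section 6. Section 7 evaluates the normal model.

## 2. Definitions, hypotheses and interpretation

Write $\mathrm{Lip}$ for the set of 1-Lipschitz functions on $\mathbf R^d$, and put
$$G(\nu,\nu'):=\sup_{\varphi\in\mathrm{Lip}}\int\varphi\,d(\nu'-\nu).$$
Let $P_\theta$ be the law of $\mu+\sigma\varepsilon_1$, with density $f_\theta$ when $\sigma>0$. Let $\mathbf P_n$ be the empirical law of $X_1,\dots,X_n$. We denote by $\hat\theta_n$ a minimizer of $G(\mathbf P_n,P_\theta)$ over $\mathbf R^d\times[0,\infty)$, and by $\theta_n^*$ a minimizer of $\mathbf E\,G(\mathbf P_n,P_\theta)$. Everything below also applies when $\sigma$ is known, after deleting the last component of $\theta$ and of $\dot f$.

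The following conditions are assumed throughout.

**(H₀)** $d\ge3$, and (1) holds with $\theta=\theta_0=(0,1)$. We put $P:=P_{\theta_0}$.

**(H₁)** $f$ is positive and of class $C^2$. For every $p$, $f$ and its derivatives of order at most two are $O(|x|^{-p})$, and $\int|\nabla\log f|^pf<\infty$.

**(H₂)** For every set $A$ of locally finite perimeter with $P(A)\le\frac12$,
$$\int_A(f+|\nabla f|)\le C\operatorname{Per}(A),\qquad\operatorname{Per}(A):=\int_{\partial^*A}f\,d\mathcal H^{d-1}.$$

By equivariance, the choice of $\theta_0$ covers every true value with $\sigma>0$. Condition (H₂) holds for all nondegenerate normal densities, by the Gaussian isoperimetric inequality. It also holds for log-concave densities with bounded score, such as products of logistic densities, by Cheeger's inequality [5].

The following picture motivates (2); it is not used in the proofs. The optimal plan assigns to each observation a cell of diameter about $(nf)^{-1/d}$. A change of order $n^{-1/2}$ in $\theta$ barely moves the walls between cells. The cells then exchange mass as the nodes of an electrical network exchange current, and the cost is quadratic in the current. By scaling, the conductivity of the network is proportional to $f^{1-1/d}$. The unknown constant of proportionality cancels in (3).

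Turning to earlier work, existence, measurability and consistency are treated in [2], [4]. Multivariate limit laws are known for sliced [15] and Gaussian-smoothed [10] versions of the distance, whose empirical values are of order $n^{-1/2}$. Centring at the minimizer of the expected distance was suggested, for the quadratic cost, in [4].

Several of our tools are borrowed. The Hessian of semi-discrete transport is a graph Laplacian [14], and it has recently been used to study fluctuations of the quadratic cost [8]. The level-set argument of Section 3 is of Stampacchia's type [16]. Section 4 follows the general plan of Armstrong and Smart [1], who deduce large-scale regularity from a rate of homogenization, and it uses the doubling method of Ishii and Lions [13]. Displacement bounds for costs $|x-y|^p$ with $p\ge2$ are proved in [11], on the torus and up to logarithms. They rely on strict convexity of the cost, which fails here. Section 5 uses stationary allocations in the spirit of [12], and the variational definition of effective conductivity as in [18]. Linearization through the Efron–Stein inequality comes from [7].

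Below, $\theta$ ranges over a fixed small ball about $\theta_0$ unless it is being minimized over. The average of $\psi$ over a set $B$ is written $\langle\psi\rangle_B$, its supremum norm there is $\|\psi\|_B$, and $B_R=B(0,R)$.

## 3. Existence, consistency and differentiability

Comparison of means and of mean absolute deviations gives $G(P_\theta,P)\ge c|\theta-\theta_0|$ on the whole parameter space. Hence $\hat\theta_n$ and $\theta_n^*$ exist, and $\hat\theta_n$ can be chosen measurable [4]. By [9, Theorem 1], the empirical law $\mathbf P'_k$ of $k$ draws from any law $P'$ on $\mathbf R^d$, $d\ge3$, satisfies
$$\mathbf E\,G(\mathbf P_k',P')\le C_d\Big(\int|x|^2dP'\Big)^{1/2}k^{-1/d}.\tag{4}$$
The triangle inequality now shows that $\hat\theta_n\to\theta_0$ in probability and that $\theta_n^*\to\theta_0$.

Let $\nu=\sum m_i\delta_{x_i}$ be a probability measure with finitely many distinct atoms and positive masses. Given weights $w_i$, put
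$$r_i=|x-x_i|,\qquad e_i=\nabla r_i,\qquad\varphi=\min_i(r_i+w_i).$$
The *cells* are $C_i=\{\varphi=r_i+w_i\}$ and the *faces* are $F_{ij}=C_i\cap C_j$. By duality,
$$G(\nu,P_\theta)=\max_w\Big\{\int\varphi\,dP_\theta-\sum m_iw_i\Big\}.$$
Faces are Lebesgue null, so $P_\theta(C_i)=m_i$ at a maximizer. This forces $|w_i-w_j|<|x_i-x_j|$. The identity
$$|x_i-x_j|^2-(r_i-r_j)^2=r_ir_j|e_i-e_j|^2\tag{5}$$
then shows that $|e_i-e_j|^{-1}=O(1+|x|)$ on $F_{ij}$. Three distinct points of a sphere are never collinear, so faces meet transversally. Consequently $P_\theta(C_i)$ is $C^1$ in $(w,\theta)$ near a maximizer, and
$$\frac{\partial P_\theta(C_i)}{\partial w_j}=c_{ij}:=\int_{F_{ij}}\frac{f_\theta}{|e_i-e_j|}\,d\mathcal H^{d-1}\qquad(j\ne i).$$
The graph $\{c_{ij}>0\}$ is connected, since a proper union of cells has positive perimeter. Thus the optimal potential $\varphi$, normalized by $\varphi(0)=0$, is unique. By compactness it depends continuously on $(\nu,\theta)$.

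Fix $N\ge1$. For a function $y$ on the atoms, let $\bar y$ equal $y_i$ on $C_i$, and set
$$\mathcal E(y):=N\sum_{i<j}c_{ij}(y_i-y_j)^2.$$
Define the *response* $v$, componentwise and up to constants, by
$$\mathcal E(v,y)=\int\bar y\,\dot f_\theta\quad\text{for all }y,\tag{6}$$
where dots denote derivatives in $\theta$. By the implicit function theorem, $S(\nu,\theta):=\nabla_\theta G(\nu,P_\theta)$ satisfies
$$S=\int\varphi\,\dot f_\theta,\qquad\nabla_\theta S=\int\varphi\,\ddot f_\theta+N\int\bar v\,\dot f_\theta^{\top}.\tag{7}$$
The first term of $\nabla_\theta S$ is bounded, and the second is positive semidefinite by (6).

Next, let $\nu^1$ arise from an empirical law $\nu^0$ of size $n$ by moving one observation from $x$ to $x'$. Let $v^t$ be the response of $(1-t)\nu^0+t\nu^1$. Differentiation in $t$ gives
$$S(\nu^1,\theta)-S(\nu^0,\theta)=-\frac Nn\int_0^1\big(v^t(x')-v^t(x)\big)\,dt.\tag{8}$$

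**Proposition 3.1.** *Suppose that $m_i\ge N^{-d}$ for all $i$, and put $\gamma=1/(d(d-1))$. The following hold with constants $C,\gamma'>0$ depending only on $f$.*

*(a) $\int f_\theta|\nabla\bar y|\le C\mathcal E(y)^{1/2}$ for every $y$.*

*(b) Let $A_a=\{\bar y>a\}$. If $P_\theta(A_0)\le\frac12$ and $\mathcal E((y-a)_+)\le M^2P_\theta(A_a)^{1-\gamma/2}$ for all $a\ge0$, then $\max y\le CM\,P_\theta(A_0)^{\gamma'}$.*

*(c) $\max_{i,j}|v_i-v_j|\le C$.*

*Proof.* The hypotheses hold uniformly in $\theta$, so we drop it from the notation. The outer normal of $C_i$ on $F_{ij}$ is $(e_i-e_j)/|e_i-e_j|$. The divergence theorem applied to $fe_i$ therefore gives
$$\frac12\sum_j\int_{F_{ij}}|e_i-e_j|f=\int_{C_i}\Big(e_i\cdot\nabla f+\frac{(d-1)f}{r_i}\Big).$$
Let $\Sigma(A)$ be the sum of these quantities over the cells of a union $A$ of cells. There are at most $N^dP(A)$ such cells. Split each integral at $r_i=s/N$ and use the Cauchy–Schwarz inequality on the inner parts. For every $s>0$ this yields
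$$\Sigma(A)\le\int_A|\nabla f|+CN\Big[\frac{P(A)}s+s^{d/2-1}\Big(P(A)\int_Af^2\Big)^{1/2}\Big].$$
In particular $\Sigma(\mathbf R^d)\le CN$.

Now let $0<P(A)\le\frac12$ and $p=\operatorname{Per}(A)$. Sobolev's inequality for $f\mathbf 1_A$ and (H₂) give $\int_Af^2\le C\int_Af^{d/(d-1)}\le Cp^{d/(d-1)}$. Also $p\ge cN^{-d}$, whence $p\le CNp^{1+\gamma}$. Taking $s=p^{-\gamma}$, we obtain $\Sigma(A)\le CNp^{1+\gamma}$.

If $\bar y$ vanishes off $A$, the Cauchy–Schwarz inequality on the faces gives
$$\Big(\int f|\nabla\bar y|\Big)^2\le2N^{-1}\mathcal E(y)\,\Sigma(A).$$
With $A=\mathbf R^d$ this is (a).

For (b), put $Y(a)=\int f|\nabla(\bar y-a)_+|=\int_a^\infty\operatorname{Per}(A_s)\,ds$. The last inequality and (H₂) give $Y\le CM(-Y')^{1+\gamma/4}$ almost everywhere on $(0,\max y)$. By (a), $Y(0)\le CM\,P(A_0)^{1/4}$. Integration proves (b), with $\gamma'=\gamma/(16+4\gamma)$.

For (c), take one component of $v$, normalized so that $\bar v$ has median zero. Since $\dot f/f$ has all moments, (6) gives
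$$\mathcal E((v-a)_+)\le\mathcal E(v,(v-a)_+)\le C(\max v)\,P(\bar v>a)^{1-\gamma/2}.$$
By (b), $\max v\le C(\max v)^{1/2}$. The same argument applies to $-v$. Proposition 3.1 is proved.

From now on $N=n^{1/d}$. The product $Nv$ does not depend on the choice of $N$. Hence, in (8),
$$|v^t(x')-v^t(x)|\le C\min(t,1-t)^{-1/d},\qquad|S(\nu^1,\theta)-S(\nu^0,\theta)|\le CN/n.\tag{9}$$
These bounds hold for every sample and all $x,x'$.

## 4. Size of the transport cells

Long thin cells can have very large conductances $c_{ij}$, so we must show that they are rare. The potential has slope one on the segment from an atom to any point of its cell. It therefore suffices to show that the potential has small slope at all scales somewhat larger than $1/N$.

Let $\Pi$ be a Poisson process of unit intensity on $\mathbf R^d$. For a ball or cube $B$ put
$$D_B(\psi):=\frac1{|B|}\sum_{x\in\Pi\cap B}\big(\psi(x)-\langle\psi\rangle_B\big).$$

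**Lemma 4.1.** *There are $\delta\in(0,\frac14]$, $c>0$ and a continuous radial function $H$ on $\{|\xi|\le1\}$, with $H(\xi)-c|\xi|^2$ convex, having the following property. For $B=B_R$, outside an event whose probability is $O(R^{-p})$ for every $p$:*

*(a) each $\psi\in\mathrm{Lip}$ admits $g\in\mathrm{Lip}$ with $\|g-\psi\|_B\le R^{1-\delta}$ and $\langle H(\nabla g)\rangle_B\le D_B(\psi)+R^{-\delta}$;*

*(b) each $g\in\mathrm{Lip}$ admits $\psi\in\mathrm{Lip}$ with $\|g-\psi\|_B\le R^{1-\delta}$ and $D_B(\psi)\le\langle H(\nabla g)\rangle_B+R^{-\delta}$.*

*Proof.* Let $L$ be large, $R\in[L^3,L^6]$ and $\tau=L^{-1/(10d)}$. We write $\mathcal O(a)$ for a quantity bounded, uniformly over the Lipschitz functions involved, by a random variable whose $p$-th moment is at most $C_pa^p$ for every $p$.

*Step 1: additivity.* Integration along segments gives the usual representation $\psi(x)-\langle\psi\rangle_B=\int_Bk(x,y)\cdot\nabla\psi(y)\,dy$, with $|k|\le C|x-y|^{1-d}$. Thus
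$$D_B(\psi)=\langle j_B\cdot\nabla\psi\rangle_B,\qquad j_B(y)=\int_Bk(x,y)\,(\Pi(dx)-dx).$$
The integral of $|j_B|$ over a unit cube is $\mathcal O(1)$. Indeed, the kernel is integrable near the diagonal. Away from the diagonal it is bounded and, as $d\ge3$, square integrable, so Rosenthal's inequality applies. The same holds for cubes $q$ in place of $B$. In particular $Z_q:=\sup_{\mathrm{Lip}}|D_q|=\mathcal O(1)$.

Take any grid of cubes $q$ of side $L$. We claim that
$$D_B(\psi)=\frac{L^d}{|B|}\sum_{q\subset B}D_q(\psi)+\mathcal O(\tau).\tag{10}$$
The difference between $D_B(\psi)$ and the displayed sum has the same representation as $D_B(\psi)$, with $k(x,y)$ replaced by $\langle k(\cdot,y)\rangle_q$ whenever $x\in q\subset B$. If $y$ is farther than $CL$ from $\partial B$, the new kernel is at most $C(L+|x-y|)^{1-d}$, so the field at $y$ is $\mathcal O(L^{1-d/2})$. The remaining $y$ contribute $\mathcal O(L/R)$. This proves (10).

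*Step 2: a problem on one cube.* For $g\in\mathrm{Lip}$ let
$$m_q(g):=\min_{\psi\in\mathrm{Lip}}\Big\{D_q(\psi)+\frac{\|\psi-g\|_q}{\tau^2L}\Big\}.$$
This function is convex, $(\tau^2L)^{-1}$-Lipschitz in $g$, invariant under addition of constants, and bounded in modulus by $Z_q$. Adding a point to $\Pi$ changes it by at most $\beta=CL^{1-d}$. The Poisson concentration inequality [17] then bounds the probability of a deviation $r$ from the mean by
$$2\exp\Big\{-\frac r{2\beta}\log\Big(1+\frac r{\beta L^d}\Big)\Big\}.$$
For $r=M\tau$ with $M\ge1$, this is at most $2\exp(-cM\tau^2L)$.

Modulo constants, the restrictions of $\mathrm{Lip}$ to $q$ have a $\tau^3L$-net of cardinality $\exp(C\tau^{-3d})$. Since $\tau^{-3d}=o(\tau^2L)$, a union bound gives
$$m_q(g)=\mathbf E\,m_q(g)+\mathcal O(\tau)\quad\text{uniformly in }g.\tag{11}$$
Write $\bar m=\mathbf E\,m_q$ for the cube centred at $0$, and $H_L(\xi)=\bar m(x\mapsto\xi\cdot x)$. The functions $H_L$ are convex, uniformly bounded and $C\tau^{-2}$-Lipschitz.

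*Step 3: the two bounds for $H_L$.* Let $\zeta$ be a standard mollifier at scale $L^2$. If $\psi\in\mathrm{Lip}$, then on any cube of side $L$ the function $\psi*\zeta$ differs by at most $C$ from its tangent plane at any point of that cube.

Insert $D_q(\psi)\ge m_q(\psi)$ and (11) into (10), and average over translations of the grid. Then apply Jensen's inequality to the convex function $\bar m$, with a boundary error $O(L^2/R)$. With averages taken over $z\in B$, we get
$$D_B(\psi)\ge\big\langle\bar m(\psi(z+\cdot))\big\rangle_B-\mathcal O(\tau)\ge\big\langle\bar m((\psi*\zeta)(z+\cdot))\big\rangle_B-\mathcal O(\tau).$$
Therefore
$$D_B(\psi)\ge\langle H_L(\nabla\psi*\zeta)\rangle_B-\mathcal O(\tau).\tag{12}$$

Conversely, given $g\in\mathrm{Lip}$, put $g'=g*\zeta$ and let $\psi_q$ attain $m_q(g')$. Then $\|\psi_q-g'\|_q\le2Z_q\tau^2L$. Choose cutoffs $\chi_q$ supported in $q$, equal to one off a boundary layer of width $\tau L$, and with gradient at most $C/(\tau L)$. The function
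$$\psi'=g'+\sum_{q\subset B}\chi_q(\psi_q-g')$$
has gradient at most $1+C\tau Z_q$ on $q$. By Step 1 the layer contributes $\mathcal O(\tau)$ to $D_q$. So, by (11),
$$D_q(\psi')\le m_q(g')+\mathcal O(\tau)\le\langle H_L(\nabla g')\rangle_q+\mathcal O(\tau).$$

Sum over $q$ by (10) and use Jensen's inequality for $H_L$. Then multiply $\psi'$ by $\lambda_L:=1-\sqrt\tau$. There are only polynomially many cubes. Markov's inequality therefore shows that, outside an event of probability $O(L^{-p})$ for every $p$, the error in (12) is at most $\sqrt\tau$, and every $g\in\mathrm{Lip}$ admits $\psi\in\mathrm{Lip}$ with
$$\|\psi-\lambda_Lg\|_B\le CL^2,\qquad D_B(\psi)\le\langle H_L(\nabla g)\rangle_B+C\sqrt\tau.\tag{13}$$

*Step 4: passage to the limit.* Let $L,L'\in[L_0,L_0^2]$ and $R=L_0^6$. Apply (13) at scale $L$ to a linear function. Apply (12) at scale $L'$, with a rotated grid, to the resulting $\psi$. Jensen's inequality gives, for every rotation $O$,
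$$H_{L'}(\lambda_LO\xi)\le H_L(\xi)+CL_0^{-1/(20d)}.$$
Uniformly bounded convex functions are locally equi-Lipschitz. Hence $H_L$ converges on the open unit ball to a bounded radial convex function $H$, which extends continuously to the closed ball.

Chain the last inequality, in both directions, along $L,L^2,L^4,\dots$. This yields numbers $\lambda,\lambda'\in[1-C\sqrt\tau,1]$ such that
$$H(\lambda\xi)\le H_L(\xi)+C\sqrt\tau,\qquad H_L(\lambda'\xi)\le H(\xi)+C\sqrt\tau\qquad(|\xi|\le1).$$
Take $L=R^{1/3}$ and normalize the given function to vanish at $0$. Assertion (a) follows from (12) with $g=\lambda\,\psi*\zeta$. Assertion (b) follows from (13) applied to $\lambda'g$.

*Step 5: uniform convexity.* Let $\psi_1,\psi_2$ be given by (b) for linear functions with slopes $\xi_1,\xi_2$. Put
$$\psi=\tfrac12(\psi_1+\psi_2),\qquad\tilde\psi(y)=\min_{x\in\Pi\cap B}\{\psi(x)+|y-x|\},\qquad\rho(y)=\operatorname{dist}(y,\Pi\cap B).$$
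Then $0\le\tilde\psi-\psi\le2\rho$. The inequality $|a+h|+|a-h|\le2|a|+|h|^2/|a|$ gives, for any fixed vector $h$,
$$\tilde\psi(y)\ge\tfrac12\big(\psi_1(y+h)+\psi_2(y-h)\big)-\frac{|h|^2}{2\rho(y)}.$$
As $R\to\infty$, with probability at least $\frac12$ we have $\langle1/\rho\rangle_B\le C$, $\|\rho\|_B=o(R)$ and $\Pi(B)/|B|=1+o(1)$. Since $\tilde\psi=\psi$ on $\Pi\cap B$, it follows that
$$D_B(\tilde\psi)\le\tfrac12\big(H(\xi_1)+H(\xi_2)\big)-\tfrac12h\cdot(\xi_1-\xi_2)+C|h|^2+o(1).$$
By (a) and Jensen's inequality, the left side is at least $H(\frac12(\xi_1+\xi_2))-o(1)$. Optimizing in $h$ completes the proof of Lemma 4.1.

We have no upper bound on the second derivatives of $H$. Radial symmetry allows us to do without one.

**Lemma 4.2.** *Let $g\in\mathrm{Lip}$ minimize $\int_{B_1}H(\nabla g)$ among the functions in $\mathrm{Lip}$ with the same boundary values. Suppose that $|g(x)-g(y)|\le\beta|x-y|+\varepsilon$ on $B_1$, where $0\le\beta\le\frac12$ and $0<\varepsilon\le\varepsilon_0(d)$. Then $|\nabla g|\le\beta+C\sqrt\varepsilon$ on $B_{1/2}$.*

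*Proof.* Given a vector $p\neq0$ and a symmetric matrix $X$, put $X_\parallel=X(p,p)/|p|^2$ and $X_\perp=\operatorname{tr}X-X_\parallel$. We first show that there is $a>0$ with the following property. If a smooth $q$ touches $g$ from above at an interior point, with gradient $p$, $0<|p|<\frac34$, and Hessian $X$, then
$$X_\parallel\ge0\quad\text{or}\quad X_\perp+a|p|X_\parallel\ge0.\tag{14}$$

Approximate $H$ uniformly by smooth radial functions $\tilde H(\xi)=h(|\xi|)$ with $h''\ge2c$, and with $0\le h'\le C$ on $[0,\frac34]$. Take $a=2c/C$. If (14) fails, then on a neighbourhood of the contact point that does not depend on $\tilde H$,
$$\operatorname{div}\nabla\tilde H(\nabla q)=\frac{h'}{|p|}\big(X_\perp+a|p|X_\parallel\big)+(h''-ah')X_\parallel\le0.$$
We may assume that the contact is strict. For small $\eta>0$, the part $A$ of $\{g>q-\eta\}$ in this neighbourhood is then compactly contained in it. Uniform convexity, integration by parts and the limit $\tilde H\to H$ give
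$$\int_AH(\nabla g)\ge\int_AH(\nabla q)+c\int_A|\nabla(g-q)|^2.$$
This contradicts minimality and proves (14). The same statement holds for $-g$.

Let $M$ be large and $b=M\sqrt\varepsilon$. Define $\omega$ by $\omega(0)=0$ and $\omega'(s)=\max(\beta+2b-M^2s,\ \beta+b)$. Fix $z\in B_{1/2}$. It suffices to prove that
$$g(x)-g(y)-\omega(|x-y|)-16\varepsilon|x-z|^2\le0\quad\text{on }\bar B_1\times\bar B_1,$$
because $x=z$ then gives the lemma.

Suppose that a positive maximum is attained at $(x,y)$, and put $s=|x-y|>0$. The hypothesis gives $bs+16\varepsilon|x-z|^2<\varepsilon$. Thus both points are interior and $\omega''(s)=-M^2$. Since $g\in\mathrm{Lip}$, we also have $16\varepsilon|x-z|^2\le s$. Put
$$e=(x-y)/s,\qquad p'=\omega'(s)e,\qquad p=p'+32\varepsilon(x-z),\qquad\tilde e=p/|p|.$$
Then $|p-p'|^2\le64\varepsilon\min(s,\varepsilon)$. For small $\varepsilon$, both $|p|$ and $|p'|$ lie in $[b/2,\frac34)$, and
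$$\omega'(s)\,|\tilde e-e|^2/s\le256\,\varepsilon/b.$$

The theorem on sums [6, Theorem 3.2] provides a limiting superjet $(p,X)$ of $g$ at $x$ and a limiting subjet $(p',X')$ at $y$ such that, for all vectors $\alpha,\alpha'$,
$$X(\alpha,\alpha)-X'(\alpha',\alpha')\le-M^2\big((\alpha-\alpha')\cdot e\big)^2+\frac{\omega'(s)}s\big|\pi(\alpha-\alpha')\big|^2+33\varepsilon\big(|\alpha|^2+|\alpha'|^2\big).$$
Here $\pi$ is the projection onto $e^\perp$. The choices $(\tilde e,0)$ and $(0,e)$ give $X_\parallel\le-M^2/2$ and $X'_\parallel\ge M^2/2$.

Let $O$ be the plane rotation taking $e$ to $\tilde e$. Summing over the pairs $(O\alpha',\alpha')$, with $\alpha'$ in an orthonormal basis of $e^\perp$, gives $X_\perp-X'_\perp\le C\varepsilon/b$. On the other hand, (14) is a closed condition, and applied to $g$ and $-g$ it gives $X_\perp\ge abM^2/4$ and $X'_\perp\le0$. Hence $M^4\le C$, which is false for large $M$. Lemma 4.2 is proved.

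Because of (8), we must allow one observation to be split in two. In the rest of this section and in Section 5 we work in the following setting.

**(S)** The number $t\in[0,1)$ is fixed. The pair $(Y,Y')$ has a fixed law, is independent of $X_1,\dots,X_{n-1}$, and satisfies $Y\ne Y'$ almost surely. We put
$$\nu_n=\frac1n\Big(\sum_{k<n}\delta_{X_k}+(1-t)\delta_Y+t\delta_{Y'}\Big).$$
The parameters $\theta_n$ are random and $N|\theta_n-\theta_0|\to0$ in probability. The potential $\varphi_n$, the cells and the response refer to $(\nu_n,\theta_n)$.

The case $t=0$, $Y=X_n$ is $\nu_n=\mathbf P_n$. We may assume $N|\theta_n-\theta_0|\le1$. Constants may now depend on $t$ and on the ball $K$ under consideration.

**Proposition 4.3.** *Under (S), $\varphi_n\to0$ locally uniformly in probability. Moreover, fix a ball $K$ and $\eta>0$. There are events $\Omega_n$ with probability tending to one, and random variables $\varrho(z)\geq1$, $z\in K$, with every moment bounded uniformly in $n$ and $z$, such that on $\Omega_n$*
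$$\operatorname{osc}_{B(z,R/N)}\varphi_n\le\eta R/N\qquad(z\in K,\ \varrho(z)\le R\le N).\tag{15}$$

*Proof.* For $z\in K$ put $s_z=Nf(z)^{1/d}$. Writing points of $\mathbf R^d$ as $(x^1,x')$ with $x^1\in\mathbf R$, define
$$\Psi_z(x)=s_z\Big(\frac1{f(z)}\int_{z^1}^{x^1}f(a,x')\,da,\ x'-z'\Big).$$
This map carries $nP$ to Lebesgue measure on its image. For $R\le\delta_0N$, with $\delta_0$ small, $s_z\Psi_z^{-1}$ is bi-Lipschitz on $B_R$ with constant $1+CR/N$. Put $\Phi=s_z\varphi_n\circ\Psi_z^{-1}$.

Call $R$ *good* if the points $\Psi_z(X_k)$, $k\le n$, taken in place of $\Pi$, satisfy both assertions of Lemma 4.1, and their number in $B_R$ differs from $|B_R|$ by at most $R^{d/2+1/4}$. A binomial law with success probability at most $\frac12$ is bounded by a constant times the Poisson law with the same mean. So $R$ fails to be good with probability $O(R^{-p})$ for every $p$. For good $R$, Lemma 4.1(a) applied to $\pm\psi$ also gives $|D_{B_R}|\le C$ on $\mathrm{Lip}$.

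We shall establish two claims and then iterate the second.

(a) $\varphi_n\to0$ locally uniformly in probability.

(b) If $R$ is good and $\varepsilon:=R^{-\delta}+R/N$ is small, there is a minimizer $g$ on $B_R$, in the sense of Lemma 4.2, with $\|\Phi-g\|_{B_R}\le E(R)R$, where $E(R):=C\varepsilon^{1/(4d)}$.

*Proof of claim (a).* Fix a small $a>0$. By Vitali's theorem, finitely many disjoint closed sets $A_k=\Psi_{z_k}^{-1}(\bar B_{a_kN})\subset K$, with $a_k\le a$, cover $K$ up to measure $a$. These sets do not depend on $n$. Let $A_0$ be the complement of their union in $\mathbf R^d$. For $\varphi\in\mathrm{Lip}$ with $\varphi(0)=0$,
$$N\int\varphi\,d(\mathbf P_n-P)=\sum_{k\ge1}\frac{P(A_k)}{f(z_k)^{1/d}}\,D_{B_{a_kN}}\big(s_{z_k}\varphi\circ\Psi_{z_k}^{-1}\big)+\mathrm{rem}(\varphi).$$
Here $\mathbf E\sup_\varphi|\mathrm{rem}(\varphi)|\le C_0P(A_0)^{1/6}+o(1)$, with $C_0$ independent of $K$. Indeed, the fluctuations of the counts contribute $O(N/\sqrt n)$, and the rest is bounded by (4) applied to $P(\cdot\mid A_0)$.

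By (S), $\varphi_n$ minimizes the left side up to $o_P(1)$. To construct a competitor, apply Lemma 4.1(b) with $g=0$ in each ball, multiply by $1-Ca$, and transfer the result to $A_k$. These functions are uniformly $o(1)$, and the sets $A_k$ are separated. For large $n$ they therefore have a common extension in $\mathrm{Lip}$.

Compare $\varphi_n$ with this competitor, using Lemma 4.1(a) and $H(\xi)\ge H(0)+c|\xi|^2$. By weak lower semicontinuity, any limit in law $\varphi$ of a subsequence of $\varphi_n$ satisfies
$$c\,\mathbf E\int_{\bigcup_{k\ge1}A_k}f^{1-1/d}|\nabla\varphi|^2\le Ca+2C_0P(A_0)^{1/6}.$$
Let $a\to0$ and then $K\uparrow\mathbf R^d$. It follows that $\varphi=0$.

*Proof of claim (b).* Write $B=B_R$. For $a\ge C\varepsilon$ define
$$I(a)=\min\big\{\langle H(\nabla g)\rangle_B:\ g\in\mathrm{Lip},\ \|g-\Phi\|_{\partial B}\le aR\big\}.$$
The function $I$ is bounded, convex and nonincreasing. So, for $a=\sqrt\varepsilon$, we have $I(a+C\varepsilon)\ge I(a)-C'\sqrt\varepsilon$. Let $g$ attain $I(a)$. Lemma 4.1(b) and a slight rescaling give a $(1-C\varepsilon)$-Lipschitz $\psi$ with $\|\psi-g\|_B\le C'\varepsilon R$ and $D_B(\psi)\le I(a)+C'\varepsilon$.

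The function $h=(\psi-2aR-\Phi)_+$ vanishes on $\partial B$. In the original coordinates, $\Phi+h=\max(\Phi,\psi-2aR)$ is a 1-Lipschitz modification of $\varphi_n$. Optimality of $\varphi_n$ gives $\int h\circ\Psi_z\,d(\nu_n-P_{\theta_n})\ge0$.

Now $|h|\le CR$, the measure $n(\nu_n-\mathbf P_n)$ has total variation at most 2, and $f_{\theta_n}/f=1+O(1/N)$ locally. Together with the bound on the number of points, this yields $D_B(h)\ge-C\varepsilon$. Thus $D_B(\psi-h)\le I(a)+C\varepsilon$.

Apply Lemma 4.1(a), after another slight rescaling, to $\psi-h$. We obtain $g_1\in\mathrm{Lip}$ within $C\varepsilon R$ of $\psi-h$, with $\langle H(\nabla g_1)\rangle_B\le I(a)+C\varepsilon$. On $\partial B$ we have $|g-g_1|\le C\varepsilon R$, so $\frac12(g+g_1)$ is admissible for $I(a+C\varepsilon)$. Uniform convexity gives
$$\langle|\nabla(g-g_1)|^2\rangle_B\le C\sqrt\varepsilon.$$
The gradients are bounded, so Morrey's inequality with exponent $2d$ gives $\|g-g_1\|_B\le C\varepsilon^{1/(4d)}R$. As $\psi-h\le\Phi+2aR$, we conclude that $g\le\Phi+E(R)R$. The reverse bound follows in the same way from $h=(\Phi-\psi-2aR)_+$, using $\Phi-h$ and $\psi+h$.

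*Iteration.* Put $R_0=\delta_0N$, $E_k=E(R_k)$ and $R_{k+1}=R_kE_k^{1/2}$, as long as $R_k\ge r_0$. For $\delta_0$ small and $r_0$ large, the radii decrease at least geometrically, and $\sum_{R_k\ge r_0}E_k^{1/4}$ is as small as we wish. By claim (a), with probability tending to one, $\operatorname{osc}_{B_{R_0}}\Phi\le E_0R_0$ for all $z\in K$.

Suppose that $R_0,\dots,R_k$ are good and at least $r_0$. Let $g_j$ be the corresponding minimizers, and let $\beta_j$ be the Lipschitz constant of $g_j$ on $B_{R_j/2}$. On $B_{R_{j+1}}$ we have $|g_{j+1}-g_j|\le(E_{j+1}+E_j^{1/2})R_{j+1}$. Lemma 4.2, rescaled, therefore gives inductively
$$\beta_0\le CE_0^{1/2},\qquad\beta_{j+1}\le\beta_j+C\big(E_{j+1}+E_j^{1/2}\big)^{1/2}.$$
So all the $\beta_j$ are as small as we wish. For $R_{k+1}/2\le R\le R_k/2$,
$$\operatorname{osc}_{B_R}\Phi\le\big(2\beta_k+4E_k^{1/2}\big)R.$$

Take for $\varrho(z)$ a constant multiple of the larger of $r_0$ and the largest $R_k$ that is not good. Its moments are bounded. Returning to the original coordinates gives (15) for $R\le c\delta_0N$, and claim (a) gives it for the remaining $R$. Proposition 4.3 is proved.

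We record the geometric consequences. Apply the proposition with $\eta=\frac14$ at the points of $N^{-1}\mathbf Z^d$ in a ball larger than $K$. Add to $\Omega_n$ the conditions that $\varrho\le\sqrt N$ at all these points and that $|Y-Y'|\ge1/N$.

For $z\in K$, let $\ell=\ell(z)$ be the least integer $\ell\ge100\sqrt d$ such that $\varrho\le\ell/20$ at all these lattice points within distance $2\ell/N$ of $z$. By a union bound, the moments of $\ell$ are bounded. On $\Omega_n$, by (15), a segment that meets $B(z,\ell/N)$ and on which $\varphi_n$ has slope one has length at most $\ell/(10N)$.

It follows that *every cell meeting $B(z,\sqrt d/N)$ lies, together with its neighbours, in $B(z,\ell/N)$*. Since cells have volume at least $cN^{-d}$, the latter ball contains at most $C\ell^d$ atoms. For such a cell $C_i$ and a neighbour $C_j$,
$$N^{d-1}\mathcal H^{d-1}(F_{ij})\le C\ell^{d-1},\qquad|e_i-e_j|\ge c\,\ell^{-3}N|x_i-x_j|\quad\text{on }F_{ij}.\tag{16}$$

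The first bound holds because a sheet of a hyperboloid bounds a convex set. For the second, measure lengths in units of $1/N$. Suppose $w_j\ge w_i$, and put $\Delta=|x_i-x_j|$ and $b^2=\Delta^2-(w_i-w_j)^2$. By (5), $r_ir_j|e_i-e_j|^2\le b^2$ on $C_j$, with equality on $F_{ij}$. The distance from a point of $C_j$ to the line through $x_i,x_j$ is at most $r_ir_j|e_i-e_j|/\Delta\le2\ell b/\Delta$. The lower bound on the volume of $C_j$ forces $b\ge c\Delta\ell^{-2}$, and (16) follows.

Finally, let $y_i=b(x_i)$, where now $b$ is a smooth function that is constant outside a compact subset of the interior of $K$. By (16), $\sum_jc_{ij}|x_i-x_j|^2\le CN^{-d-1}\ell^{2d+3}$ for $x_i\in K$, with $\ell$ evaluated at a nearby lattice point. Hölder's inequality gives, simultaneously for all unions $A$ of cells,
$$N\sum_{C_i\subset A}\sum_jc_{ij}(y_i-y_j)^2\le O_P(1)\,P_{\theta_n}(A)^{1-\gamma/2}.\tag{17}$$

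## 5. Characterization of the limiting response

Put $\mathcal Q(b)=\int f^{1-1/d}|\nabla b|^2$, and normalize the response by $\int\bar v\,dP=0$.

**Proposition 5.1.** *Equation (2) has a unique bounded weak solution with $\mathcal Q(u)<\infty$ and $\int u\,dP=0$. It is continuous, and $\Lambda$ is positive definite. There is $\kappa=\kappa(d)\in(0,\infty)$ such that, under (S), for every ball $K$,*
$$\int|\bar v-u/\kappa|\,dP+\max_{x_i\in K}|v_i-u(x_i)/\kappa|\longrightarrow0\quad\text{in probability.}$$

*Proof.* We treat one component at a time. Let $Z$ be uniform on a ball $K$ and independent of everything else. Rescale space by $x\mapsto s_Z(x-Z)$, where $s_Z=Nf(Z)^{1/d}$, and multiply all functions, taken modulo constants, by $s_Z$. The proof is divided into four claims.

(a) The rescaled atoms and cells converge in law to $\Pi$ and to a tessellation that is a translation and rotation equivariant function of $\Pi$.

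(b) This tessellation has a finite, positive effective conductivity $\kappa$, defined below.

(c) For $b\in C_c^\infty$ we have $\liminf\mathbf E\,\mathcal E(v)\ge J(b):=2\int b\dot f-\kappa\mathcal Q(b)$.

(d) If $\bar v$ converges in law in $L^1(P)$ to $U$ along a subsequence, then along it $\liminf\mathbf E\,\mathcal E(v)\ge\kappa\,\mathbf E\,\mathcal Q(U)$.

*Proof of claim (a).* The rescaled atoms and potential are tight. Let $(Z,\Pi,\Phi)$ be a subsequential limit; then $\Pi$ is Poisson and independent of $Z$. For a fixed vector $h$, replacing $Z$ by $Z+h/s_Z$ changes its law by $o(1)$ in total variation. It also shifts the rescaled picture by $h$, up to a dilation by $1+o(1)$. Hence $(\Pi,\nabla\Phi)$ is stationary given $Z$.

The bounds of Section 4 pass to the limit. Thus $\Phi(y)=o(|y|)$ and
$$\Phi(y)=\min_{x\in\Pi}\{|y-x|+\Phi(x)\}.$$
The minimum is attained at a point $Ty$, the cells $T^{-1}x$ have volume one, and (16) holds with $N=1$ and an $\ell$ having all moments. By transversality, the surface measures on the faces converge as well, also when weighted by $|e_i-e_j|^{-1}$ or by the normal.

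Couple two such limits $\Phi,\Phi'$ so that they are conditionally independent given $\Pi$, and put $W=\Phi'-\Phi$. The Lipschitz property gives $W(T'y)\le W(y)\le W(Ty)$. Let $A=T^{-1}B_R$ and $A'=T'^{-1}B_R$. Since all cells have volume one,
$$\int_{A'}(W-W\circ T')+\int_A(W\circ T-W)=\int(\mathbf 1_{A'}-\mathbf 1_A)\,W.$$
By sublinearity, for large $R$ both sets lie between $B_{R/2}$ and $B_{2R}$, and $W=o(R)$ on them. By stationarity, $\mathbf E|A\triangle A'|\le CR^{d-1}\mathbf E(|T0|+|T'0|)$. So the right side is $o_P(R^d)$.

The integrands on the left are stationary and nonnegative, so they vanish by the ergodic theorem. Then $W$ is continuous and constant on cells, hence constant. Consequently $\nabla\Phi$ is a function of $\Pi$ alone, and it is the same for every limit. The argument also applies to rotated copies. This proves (a).

*Proof of claim (b).* For $V:\Pi\to\mathbf R$ put $\bar V=V\circ T$, and define the measure
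$$\mathfrak m_V=\sum_{\{x,x'\}}\frac{(V(x)-V(x'))^2}{|e_x-e_{x'}|}\,\mathcal H^{d-1}|_{F_{xx'}}.$$
Consider the functions $V$, modulo constants, that depend on $\Pi$ in a measurable and translation equivariant way. Let $\|V\|^2$ be the intensity of $\mathfrak m_V$. The graph of cells is connected, so those $V$ with $\|V\|<\infty$ form a Hilbert space.

Call the intensity of the vector measure $\nabla\bar V$ the *slope* of $V$. By the Cauchy–Schwarz inequality and (16), $|\nabla\bar V|$ has intensity at most $C\|V\|$. The function $\xi\cdot x$ has finite norm by (16). It has slope $\xi$, because $Ty-y$ is stationary and integrable. So there is an element $V^\xi$ of least norm with slope $\xi$, and it is linear in $\xi$. By rotation invariance,
$$\|V^\xi\|^2=\kappa|\xi|^2,\qquad0<\kappa<\infty.$$

We shall also need to approximate $W:=V^\xi-\xi\cdot x$ by bounded functions. Its slope is zero, so the ergodic theorem, applied along each direction, gives $\mathbf E\langle|\bar W-\bar W(0)|\rangle_{B_R}=o(R)$. Let $\chi_R(x)$ be the average over $y\in B(x,R)$ of $W(x)-\bar W(y)$ truncated to $[-\varepsilon R,\varepsilon R]$. This is a bounded function of $\Pi-x$.

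For neighbours $x,x'$, the difference $\chi_R(x)-\chi_R(x')$ is the sum of two terms. One comes from moving the ball and is $O(\varepsilon|x-x'|)$. The other is bounded by $|W(x)-W(x')|$ and converges in probability to $W(x)-W(x')$. By dominated convergence, $\limsup_R\|\chi_R-W\|\le C\varepsilon$.

The total conductance per unit volume has finite mean, by (16) and the local square integrability of $|x|^{-1}$. We may therefore replace $\chi_R$ by a bounded continuous function of $\Pi-x$. Thus, for every $\eta>0$, there is a bounded continuous $\mathbf R^d$-valued function $\chi$ with
$$\|\xi\cdot(x+\chi(\Pi-x))\|^2\le(\kappa+\eta)|\xi|^2\quad\text{for all }\xi.\tag{18}$$

*Proof of claim (c).* Fix a continuous probability density $\zeta$ supported in a small ball about $0$. Let $V$ be the rescaling of a function $y$ on the atoms of $\nu_n$, and let $\mathbf E_Z$ denote the average over $Z$. A change of variables gives
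$$|K|\,\mathbf E_Z\Big[f(Z)^{1-1/d}\int\zeta\,d\mathfrak m_V\Big]\le(1+o(1))\,\mathcal E(y).\tag{19}$$
Equality holds if the jumps of $\bar y$ lie in a fixed compact subset of the interior of $K$. The exponent arises from $Nf(Z)/s_Z=f(Z)^{1-1/d}$.

Take $K$ containing the support of $b$ in its interior, and put
$$y_i=b(x_i)+s_{x_i}^{-1}\nabla b(x_i)\cdot\chi\big(\{s_{x_i}(x_j-x_i)\}_j\big).$$
Its rescaling converges to $\nabla b(Z)\cdot(x+\chi(\Pi-x))$. On $\Omega_n$, (16) gives
$$\int\zeta\,d\mathfrak m_V\le C\ell^{d+4}\sum(N|x_i-x_j|)^{-1},$$
where the sum is over pairs of atoms in $B(Z,\ell/N)$. For a deterministic radius $R$ in place of $\ell$, this sum has second moment $O(R^{4d})$ on $\Omega_n$, since $d\ge3$. As $\ell$ has all moments, the right side is uniformly integrable.

Claim (a), (18) and (19) now give $\limsup\mathbf E[\mathbf 1_{\Omega_n}\mathcal E(y)]\le(\kappa+\eta)\mathcal Q(b)$. Moreover $\bar y\to b$ boundedly in measure, because $G(\nu_n,P_{\theta_n})\to0$. By (6), $\mathcal E(v)\ge2\int\bar y\dot f_{\theta_n}-\mathcal E(y)$. Use this on $\Omega_n$, use $\mathcal E(v)\ge0$ elsewhere, and let $\eta\to0$.

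*Proof of claim (d).* By Proposition 3.1, $v$ and $\mathcal E(v)=\int\bar v\dot f_{\theta_n}$ are bounded. Let $V_n$ be the rescaling of $v$. As in (19), its energy in any fixed ball has bounded mean. Since the limiting graph is connected, the differences of $V_n$ are tight. Pass to a joint limit $(U,Z,\Pi,V)$.

Shifting $Z$ does not affect $\bar v$, so $\Pi$ and the differences of $V$ are jointly stationary given $(U,Z)$. The conditional laws of $\Pi$ are stationary and average to the ergodic Poisson law. They therefore coincide with it.

For a vector field $h$ of class $C^1$, compactly supported in the interior of $K$, a change of variables and Proposition 3.1(a) give
$$|K|\,\mathbf E_Z\Big[h(Z)\cdot\int\zeta\,d\nabla\bar V_n\Big]=-\int\bar v\operatorname{div}h+o(1).$$
On $\Omega_n$ the inner integral is at most $C\ell^{C}(\int\zeta\,d\mathfrak m_{V_n})^{1/2}$ in modulus, so it is uniformly integrable. Multiply by a bounded continuous function of $\bar v$, take expectations, and pass to the limit. We find that $U\in W^{1,1}(K)$ and
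$$\nabla U(Z)=\mathbf E\Big[\int\zeta\,d\nabla\bar V\ \Big|\ U,Z\Big].$$

Given $(U,Z)$, the conditional expectations of the differences of $V$ with respect to $\Pi$ thus define an element of our Hilbert space with slope $\nabla U(Z)$. Jensen's inequality and the definition of $\kappa$ give
$$\mathbf E\Big[\int\zeta\,d\mathfrak m_V\ \Big|\ U,Z\Big]\ge\kappa|\nabla U(Z)|^2.$$
Fatou's lemma, (19) and the limit $K\uparrow\mathbf R^d$ prove (d).

*Conclusion.* By Proposition 3.1(a) and (c), $\bar v$ is tight in $L^1(P)$. Along a subsequence converging to $U$, we have $\mathbf E\,\mathcal E(v)\to\mathbf E\int U\dot f$. Claims (d) and (c) then give
$$\mathbf E\,J(U)\ge\lim\mathbf E\,\mathcal E(v)\ge\sup_{C_c^\infty}J.$$
Since $\int f^{1-1/d}<\infty$, cutoff and mollification approximate any bounded function of finite energy by elements of $C_c^\infty$, boundedly almost everywhere and in energy. Hence $U$ almost surely maximizes $J$ among such functions.

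The functional $J$ is strictly concave modulo constants. Its maximizers in this class are exactly the functions $u/\kappa$ with $u$ solving (2). This proves existence, uniqueness and convergence in $L^1(P)$. Continuity of $u$ follows from elliptic regularity. The matrix $\Lambda$ is the Gram matrix of the components of $u$ for $\mathcal Q$. It is nonsingular because the components of $\dot f$ are linearly independent, as one sees by integrating them against $x$ and $|x|^2$.

It remains to prove uniform convergence. Choose a smooth $b$, constant outside a ball, with $b\ge u/\kappa+\eta$ everywhere and $b\le u/\kappa+2\eta$ on $K$. Put $y_i=v_i-b(x_i)$ and $A_a=\{\bar y>a\}$. Then $P_{\theta_n}(A_0)\to0$ in probability. By (6),
$$\mathcal E((y-a)_+)\le\int(\bar y-a)_+\dot f_{\theta_n}-\mathcal E(b,(y-a)_+).$$
Bound the first term by Hölder's inequality, and the second by the Cauchy–Schwarz inequality and (17). This gives $\mathcal E((y-a)_+)\le O_P(1)P_{\theta_n}(A_a)^{1-\gamma/2}$ for all $a\ge0$. By Proposition 3.1(b), $\max y\le o_P(1)$. The lower bound is obtained in the same way, and $\eta$ is arbitrary. Proposition 5.1 is proved.

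## 6. MDEs in $\mathbf R^d$: limiting distribution and robustness

**Proposition 6.1.** *Assume (H₀)–(H₂). Then $\theta_n^*$ is unique for large $n$, $\theta_n^*=\theta_0+o(n^{-1/d})$, and the expansion (3) holds. In particular,*
$$\sqrt n\,(\hat\theta_n-\theta_n^*)\ \Longrightarrow\ \mathcal N\Big(0,\ \Lambda^{-1}\Big(\int uu^\top dP\Big)\Lambda^{-1}\Big).$$
*If $f$ is even, then for large $n$ the location component of $\theta_n^*$ equals the true location.*

*Proof.* Write $S_n(\theta)=S(\mathbf P_n,\theta)$. We prove three claims.

(a) For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$, with probability at least $1-\eta$,
$$\sup_{|\theta-\theta_0|\le c_\eta/N}\big|N^{-1}\nabla_\theta S_n(\theta)-\Lambda/\kappa\big|\le\eta.$$
The same holds with any $\nu_n$ from (S) in place of $\mathbf P_n$.

(b) $N|\hat\theta_n-\theta_0|\to0$ in probability, and $N|\theta_n^*-\theta_0|\to0$.

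(c) $S_n(\theta_n^*)=-\dfrac N{\kappa n}\sum_{k\le n}u(X_k)+o_P(N/\sqrt n)$.

*Proof of claim (a).* Otherwise we could select, along a subsequence, random parameters $\theta_n=\theta_0+o(1/N)$ at which the bound fails with probability at least $\eta$. This contradicts (7) and Proposition 5.1.

*Proof of claim (b).* By (7), $\nabla_\theta S_n\ge-C$ on a fixed ball about $\theta_0$. For small $\eta$, integration along rays gives, on the event in (a),
$$|S_n(\theta)|\ge c\min(N|\theta-\theta_0|,c_\eta)-C|\theta-\theta_0|-|S_n(\theta_0)|.\tag{20}$$
By Proposition 4.3 and dominated convergence, $\mathbf E|S_n(\theta_0)|\to0$. Since $\hat\theta_n\to\theta_0$, we have $S_n(\hat\theta_n)=0$ with probability tending to one, and the first assertion follows.

Taking expectations of the Hessian shows that $\mathbf E\,G(\mathbf P_n,P_\theta)$ has Hessian at least $cN$ on a ball of radius $c/N$ about $\theta_0$. So (20) also holds for $\mathbf E S_n$. This proves the second assertion and the uniqueness of $\theta_n^*$.

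*Proof of claim (c).* Put
$$T_n=S_n(\theta_n^*)+\frac N{\kappa n}\sum_{k\le n}u(X_k).$$
This is a symmetric function of the sample, and it has mean zero by the definition of $\theta_n^*$. Let $T_n'$ be obtained by replacing $X_n$ with an independent copy $X_n'$. By (8),
$$\frac nN(T_n'-T_n)=-\int_0^1\Big[\big(v^t-u/\kappa\big)(X_n')-\big(v^t-u/\kappa\big)(X_n)\Big]dt.$$
For each $t\in(0,1)$ the integrand tends to zero in probability, by Proposition 5.1. By (9) it is bounded by the integrable function $C\min(t,1-t)^{-1/d}$. Hence the integral tends to zero in $L^2$. The Efron–Stein inequality gives
$$\mathbf E|T_n|^2\le\frac n2\,\mathbf E|T_n'-T_n|^2=o(N^2/n).$$

Claims (a) and (b) show that, with probability tending to one,
$$0=S_n(\hat\theta_n)=S_n(\theta_n^*)+N\big(\Lambda/\kappa+o_P(1)\big)(\hat\theta_n-\theta_n^*).$$
Insert (c). The factors $N$ and $\kappa$ cancel, and (3) results.

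Finally, if $f$ is even, the expected distance is invariant under $\mu\mapsto-\mu$. Its unique minimizer therefore has $\mu=0$. Proposition 6.1 is proved.

The next statement is the multivariate counterpart of [3, Proposition 5.2]. It concerns the sample estimator, and the contaminating points may depend on the data.

**Proposition 6.2.** *Assume (H₀)–(H₂).*

*(a) There is a constant $C=C(f)$ with the following property. Let $m_n=o(n^{1-1/d})$. With probability tending to one, every MDE $\hat\theta_n'$ of every sample obtained by replacing $m\le m_n$ observations with arbitrary points satisfies $|\hat\theta_n'-\hat\theta_n|\le Cm/n$.*

*(b) Let $\hat\theta_n(x)$ be an MDE of $(X_1,\dots,X_{n-1},x)$. For fixed $x,x'$,*
$$n\big(\hat\theta_n(x')-\hat\theta_n(x)\big)\longrightarrow\mathrm{IF}(x')-\mathrm{IF}(x)\quad\text{in probability.}$$

*Proof.* Let $\mathbf P_n'$ be the contaminated empirical law, and let $M$ be $1/n$ times the sum of the norms of the inserted points. If $X$ is replaced by $X'$, then for every $y$,
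$$|X'-y|\ge|X-y|+|X'|-|X|-2|y|.$$
Integrate this against an optimal coupling of $\mathbf P_n'$ and $P_\theta$, and use the Cauchy–Schwarz inequality on the replaced part. Uniformly over contaminations and over the whole parameter space,
$$G(\mathbf P_n',P_\theta)\ge G(\mathbf P_n,P_\theta)+M-O_P\big(\sqrt{m_n/n}\big)(1+|\theta|).$$
Also $G(\mathbf P_n',P)\le M+o_P(1)$. Since $G(P_\theta,P)\ge c|\theta-\theta_0|$, we get $\hat\theta_n'\to\theta_0$ uniformly, in probability.

By (9), $|S_n(\hat\theta_n')|\le CNm/n\le CNm_n/n\to0$. Then (20) gives $N|\hat\theta_n'-\theta_0|\to0$ uniformly, in probability. Claim (a) of the preceding proof yields $cN|\hat\theta_n'-\hat\theta_n|\le|S_n(\hat\theta_n')|$ with probability tending to one. This proves (a).

For (b), let $\nu$ be the empirical law of $(X_1,\dots,X_{n-1},x)$ and let $\theta_n=\hat\theta_n(x')$. By (a), both estimators are within $o_P(1/N)$ of $\theta_0$. Formulas (8), (9) and Proposition 5.1 give
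$$S(\nu,\theta_n)=\frac N{\kappa n}\big(u(x')-u(x)+o_P(1)\big).$$
Expanding about $\hat\theta_n(x)$ shows that the left side also equals $N(\Lambda/\kappa+o_P(1))(\hat\theta_n(x')-\hat\theta_n(x))$. Proposition 6.2 is proved.

## 7. Efficiency in the normal model

Let $f$ be the standard normal density on $\mathbf R^d$, $d\ge3$. By parity $\Lambda$ is block diagonal, so the limit law of the location estimator $\hat\mu_n$ is the same whether or not $\sigma$ is known. Up to a constant factor, the location part of (2) reads
$$-\Delta u+(1-1/d)\,x\cdot\nabla u=x\,e^{-|x|^2/(2d)}.$$
The operator on the left is minus an Ornstein–Uhlenbeck generator. Put $k=1+d/2$. Integrating Mehler's formula in time gives
$$\mathrm{IF}(x)=c_d\,x\int_0^1(d-s^2)^{-k}\exp\Big\{-\frac{(d-1)s^2|x|^2}{2d(d-s^2)}\Big\}\,ds,$$
where $c_d$ is fixed by $\mathbf E[\mathrm{IF}(X_1)X_1^\top]=I$. This function is nearly linear near the origin, and its modulus tends to a finite positive limit at infinity.

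Gaussian integration now shows that $\sqrt n(\hat\mu_n-\mu)\Rightarrow\mathcal N(0,\sigma^2V_dI)$, where
$$V_d=\frac{\displaystyle\int_0^1\!\!\int_0^1\Big(1-\frac{s^2+t^2+(1-2/d)s^2t^2}{d^2}\Big)^{-k}ds\,dt}{\Big(\displaystyle\int_0^1(1-s^2/d^2)^{-k}\,ds\Big)^2}.$$
Table 1 gives rounded values. The entry for $d=1$ is the Monte Carlo value from [3].

**Table 1.** Asymptotic variance per coordinate for normal location, $\sigma=1$

| $d$ | 1 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| MDE | 1.08 | 1.019 | 1.014 | 1.012 | 1.006 |
| Maximum likelihood | 1 | 1 | 1 | 1 | 1 |

Since $\hat\sigma_n$ is consistent, the ball
$$\big\{\mu:\ n|\mu-\hat\mu_n|^2\le\hat\sigma_n^2\,V_d\,\chi^2_{d,1-\alpha}\big\}$$
is a confidence region of asymptotic level $1-\alpha$ for every $d\ge3$.
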